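# Edgeworth expansions for a sample sum by comparison with Bernoulli sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Berry–Esseen bound and the two- and three-term Edgeworth expansions of Mohamed and Mirakhmedov (2013) for a sum drawn without replacement from a population of independent random variables. The characteristic function is written as that of a sum of independent variables times a geometrically decreasing series. One argument covers every sampling fraction, and the moment part of the remainder reduces to a single Lyapunov ratio.

## 1. Introduction

Let $Y_1,\dots,Y_N$ be independent, possibly degenerate, random variables (r.v.s). Choose $n$ of the indices, $1\le n\le N$, uniformly without replacement and independently of the $Y_m$. Let $S_{nN}$ be the sum of the chosen r.v.s, and put $p=n/N$, $q=1-p$.

For non-random populations, Erdős and Rényi (1959) proved asymptotic normality by means of an integral formula for the characteristic function (ch.f.). For random populations, von Bahr (1972) obtained a rate from a combinatorial formula, which Mirakhmedov (1983) developed into expansions. Zhao et al. (2004) and Hu et al. (2007) combined the two formulas to sharpen the one- and two-term approximations. Mohamed and Mirakhmedov (2013), cited below as MM, added a third term and allowed fractional moments. Their main result comes in two forms.

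- Their Theorem 3.2 is proved by expanding a two-dimensional ch.f. and its derivative, and then integrating over several zones. It is useful only when $nq$ is large.
- Their Theorem 3.3 allows small $nq$, and needs a second expansion based on von Bahr's formula.

The recent general treatment of Mirakhmedov (2026) also proceeds through multidimensional expansions. By Stein's method, Chen and Fang (2015) obtained the third-moment Berry–Esseen bound, and Schneller (1989) obtained expansions for non-random arrays under smoothness conditions of another kind.

This paper proves one inequality that contains both theorems of MM. In Sec. 2 we compare the sample with a Bernoulli sample, which includes each unit independently with probability $p$. The ratio of the two ch.f.s is an explicit finite series. It can be replaced by 1 for the one- and two-term approximations, and just one further summand enters the third term. No two-dimensional expansion, derivative estimate or form of von Bahr's formula is needed. The Erdős–Rényi integral serves only to bound a modulus. The results are stated in Sec. 3 and proved in Sec. 4. The Lindeberg theorem of MM follows as well. Their large deviation theorem, which they deduce from earlier work, is not considered.

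The algebraic tools are known. Formula (2.3) is the rank-one case of the expansion of a permanent about the all-ones matrix, used by McCullagh (2012) and by Han and Niles-Weed (2024). The latter combine it with bounds for elementary symmetric polynomials. Roos (2015) gives related expansions about sampling with replacement. For inequalities of the type (4.2), see also Gopalan and Yehudayoff (2014) and Tao (2023); the derivation by Cauchy's estimate is standard, cf. Roos (2000). The contribution here is their use to reduce the Edgeworth problem to the independent case, uniformly in $p$.

Throughout, $c$ and $C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute. Sums and products over $m$ run from 1 to $N$. The $k$-th elementary symmetric polynomial in $N$ variables is denoted by $e_k$.

## 2. Factorization of the ch.f. of $S_{nN}$ and the terms of the expansion

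Set
$$\gamma=\frac1N\sum_m EY_m,\qquad \sigma^2=\frac1N\sum_m\left[E(Y_m-\gamma)^2-p(EY_m-\gamma)^2\right],$$
and assume $0<\sigma<\infty$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(p)$ r.v.s, independent of the population, and put
$$X_m=\frac{Y_m-\gamma}{\sigma\sqrt n},\qquad a_m=EX_m,\qquad Z_m=\xi_mX_m-pa_m .$$
Then
$$\sum_m a_m=0,\qquad EZ_m=0,\qquad \sum_m EZ_m^2=p\sum_m EX_m^2-p^2\sum_m a_m^2=1. \tag{2.1}$$
Let $f_m$, $\psi_m$ and $\varphi$ be the ch.f.s of $X_m$, $Z_m$ and $(S_{nN}-n\gamma)/(\sigma\sqrt n)$. Write $g_m=f_m-1$ and $\psi=\prod_m\psi_m$. Since $1+pg_m=e^{itpa_m}\psi_m$, we also have $\psi=\prod_m(1+pg_m)$.

Let $\eta_m$ be the indicator that unit $m$ is in the sample. Wherever $\psi(t)\ne0$,
$$\varphi=E\prod_m(1+\eta_mg_m)=\psi R,\qquad R=E\prod_m\bigl(1+(\eta_m-p)w_m\bigr),\qquad w_m=\frac{g_m}{1+pg_m}. \tag{2.2}$$
The vector $(\eta_m-p)_{m\le N}$ is a uniformly random rearrangement of the fixed vector $v$ with $n$ entries $q$ and $N-n$ entries $-p$. Hence a product of $k$ distinct coordinates has mean $e_k(v)/\binom Nk$. Multiplying out gives
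$$R=\sum_{k=0}^N R_k,\qquad R_k=e_k(v)\,e_k(w)\Big/\binom Nk . \tag{2.3}$$
If $n=N$, then $R=1$. Otherwise, as $\sum v_m=0$ and $\sum v_m^2=Npq$,
$$R_0=1,\qquad R_1=0,\qquad R_2=\frac{pq}{2(N-1)}\Bigl[\sum_m w_m^2-\Bigl(\sum_m w_m\Bigr)^2\Bigr]. \tag{2.4}$$

The factor $\psi$ will supply the classical Edgeworth polynomials
$$P_1=\frac{\kappa_3}{6}(it)^3,\qquad P_2=\frac{\kappa_4}{24}(it)^4+\frac12P_1^2,$$
where $\kappa_3=\sum EZ_m^3$ and $\kappa_4=\sum\bigl(EZ_m^4-3(EZ_m^2)^2\bigr)$. The term $R_2$ will supply
$$Q=\frac{pq}{2N}\Bigl[(it)^2\sum_m a_m^2-\frac{(it)^4}{4}\Bigl(\sum_m d_m\Bigr)^2\Bigr],\qquad d_m=EX_m^2-2pa_m^2 .$$
Note that $|d_m|\le EX_m^2$. Define
$$W_1=e^{-t^2/2},\qquad W_2=e^{-t^2/2}(1+P_1),\qquad W_3=e^{-t^2/2}(1+P_1+P_2+Q).$$
Let $\mathbb W_j(u)$ be obtained from $W_j(t)$ by replacing each $(it)^ke^{-t^2/2}$ with $(-1)^k\Phi^{(k)}(u)$, where $\Phi$ is the standard normal distribution function. Then $W_j$ is the Fourier–Stieltjes transform of $\mathbb W_j$.

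**Remark 2.1.** These are exactly the expansions of MM. Put $\alpha_{kl}=N^{-1}\sum (EY_m-\gamma)^l\,E(Y_m-\gamma)^k$ and $\alpha_{20}^{(2)}=N^{-1}\sum\bigl(E(Y_m-\gamma)^2\bigr)^2$. Since $E(\xi_mX_m)^k=pEX_m^k$, the moment–cumulant formulas give
$$\sqrt n\,\sigma^3\kappa_3=\alpha_{30}-3p\alpha_{21}+2p^2\alpha_{03},$$
$$n\sigma^4\kappa_4=\alpha_{40}-4p\alpha_{31}+12p^2\alpha_{22}-6p^3\alpha_{04}-3p\alpha_{20}^{(2)}.$$
Also
$$Q=\frac{pq\alpha_{02}}{2n\sigma^2}(it)^2-\frac{3q(\alpha_{20}-2p\alpha_{02})^2}{24n\sigma^4}(it)^4 .$$
Substitution yields formulas (2.11) and (2.13) of MM. □

## 3. Main results

Put
$$\Delta_j=\sup_u\bigl|P\{S_{nN}<u\sigma\sqrt n+n\gamma\}-\mathbb W_j(u)\bigr|,\qquad J(a,T)=\int_{a\le|t|\le T}\Bigl|\frac{\varphi(t)}t\Bigr|\,dt .$$
Thus $J(a,T)=0$ for $T\le a$. In the notation of MM, $J(a,T)=\chi_N\bigl(a/(\sigma\sqrt n),\,T/(\sigma\sqrt n)\bigr)$. The two Lyapunov ratios are
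$$\beta_k=\sum_m E|Z_m|^k=p\sum_m\left(E|X_m-pa_m|^k+qp^{k-1}|a_m|^k\right),\qquad \mu_k=p\sum_m E|X_m|^k. \tag{3.1}$$
For $j\in\{1,2,3\}$ and $\delta\in(0,1]$, set
$$r=1+j+\delta,\qquad s=\min(r,3),\qquad T^*=\frac1{8\min(\beta_s,\mu_s)} .$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, if $\beta_r<\infty$, then for all $T>0$*
$$\Delta_j\le C\left(\beta_r+T^{-1}+J(T^*,T)\right). \tag{3.2}$$
*Moreover, for $0<a<T$,*
$$J(a,T)\le 2\ln(T/a)\,\min\left\{e^{-n(1-\rho_1)},\ C(1+\sqrt{nq})\,e^{-nq(1-\rho_2)}\right\}, \tag{3.3}$$
*where $\rho_1$ and $\rho_2$ are the suprema of $N^{-1}\sum|f_m(t)|$ and $N^{-1}|\sum f_m(t)|$ over $a\le|t|\le T$.*

MM also use a ratio $\hat\beta_k$, which we read in the scale $\alpha_{20}=1$ adopted in their (4.2). It is obtained from (3.1) by replacing $qp^{k-1}$ with $\sigma^2/\alpha_{20}$. Since $\sigma^2/\alpha_{20}\ge q$, we have $\hat\beta_k\ge\beta_k$. Their thresholds are
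$$T_j=0.0126\max\left(\hat\beta_s^{-1},\bigl(\beta_s+(nq)^{-1/2}\bigr)^{-1}\right),\qquad \tilde T_j=0.115\,\mu_s^{-1}.$$

**Corollary 3.1.** *Under the same assumption, for all $T>0$,*

(a) $\Delta_j\le C\bigl(\max(\beta_r,T^{-1})+J(T_j,T)\bigr)$;

(b) $\Delta_j\le C\bigl(\max(\mu_r,T^{-1})+J(\tilde T_j,T)\bigr)$;

(c) $\Delta_1\le C\beta_{2+\delta}$.

**Remark 3.1.** Part (a) is Theorem 3.2 of MM with the summand $(nq)^{-(j-1+\delta)/2}$ removed. Part (b) is their Theorem 3.3. Part (c) with $\delta=1$ is the bound conjectured in their Remark 3.6. For the sum standardized by its exact variance, that bound is already contained in Corollary 1.4 of Chen and Fang (2015). □

**Remark 3.2.** Inequality (3.3) is a corrected form of the supplementary estimate (3.5) of MM, which is false as printed for two reasons.

First, its prefactor $\sqrt{nq}\,\ln\bigl(T/(\sigma\sqrt n)\bigr)$ can be zero or negative. Second, it has $2nq$ in the second exponent, whereas their proof, in (4.65), gives $nq$. To see that $2nq$ is impossible, take $q=3/4$ and identically distributed normal $Y_m$. Integrate over the range where the ch.f. of $X_m$ lies between $0.9$ and $0.91$. The integral is at least $c\,(0.9)^n\ge ce^{-0.11n}$, while the printed exponential equals $e^{-0.135n}$. □

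The next result is Theorem 3.1 of MM without their assumption $nq\to\infty$.

**Theorem 3.2.** *If, along a sequence of populations and sample sizes, $L(h):=\sum_m EZ_m^2I\{|Z_m|>h\}\to0$ for every $h>0$, then $\Delta_1\to0$.*

## 4. Lemmas and proofs

Write $B=nq=Npq$ and $V_k=N^{-1}\sum E|X_m|^k$. From (3.1) and $|X_m|^k\le2^{k-1}(|X_m-pa_m|^k+|pa_m|^k)$ we get
$$BV_k\le2^{k-1}\beta_k\quad(k\ge2);\qquad\text{in particular } BV_2\le2. \tag{4.1}$$

The first lemma shows that the series (2.3) decreases geometrically. For $z\in\mathbb C^N$, put $\|z\|^2=|\sum z_m|^2+\sum|z_m|^2$.

**Lemma 4.1.** *Suppose that $|\psi_m(t)|\ge1/2$ for all $m$, and let $\varepsilon=e\sqrt{pq/N}\,\|w\|$. Then*
$$|R_k|\le e\,\varepsilon^k\quad(k\ge1),\qquad \varepsilon^2\le CBV_2\left(V_2t^4+t^2/N\right).$$

**Proof.** For complex $y$ we have $|1+y|^2\le\exp\{2\operatorname{Re}y+|y|^2\}$. Hence, for complex $x$,
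$$\Bigl|\prod_m(1+xz_m)\Bigr|\le\exp\Bigl\{|x|\Bigl|\sum_m z_m\Bigr|+\frac{|x|^2}2\sum_m|z_m|^2\Bigr\}\le\exp\Bigl\{\frac{1+|x|^2\|z\|^2}2\Bigr\}.$$
For $z\neq0$, Cauchy's estimate for the coefficient of $x^k$ on the circle $|x|=\sqrt k/\|z\|$ gives
$$|e_k(z)|\le e^{(k+1)/2}\bigl(\|z\|/\sqrt k\bigr)^k, \tag{4.2}$$
and this is trivial for $z=0$. Apply (4.2) to both $v$ and $w$. Since $\|v\|^2=Npq$ and $\binom Nk\ge(N/k)^k$, the powers of $k$ cancel and $|R_k|\le e\,\varepsilon^k$.

Next, $|1+pg_m|\ge1/2$ and $w_m=g_m-pg_mw_m$. Therefore
$$|w_m|\le2|g_m|\le2|t|E|X_m|,\qquad w_m=ita_m+O(t^2EX_m^2). \tag{4.3}$$
Since $\sum a_m=0$, it follows that
$$\Bigl|\sum_m w_m\Bigr|\le Ct^2NV_2,\qquad \sum_m|w_m|^2\le4t^2NV_2 . \tag{4.4}$$
This gives the bound for $\varepsilon^2$. □

**Lemma 4.2.** *If $\beta_s<\infty$, then $|\varphi(t)|\le Ce^{-t^2/16}$ for $|t|\le T^*$.*

**Proof.** Put $\rho=|N^{-1}\sum f_m(t)|$ and
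$$D=p^2\sum_m(1-|f_m|^2)+B(1-\rho^2).$$
We first show that $|\varphi|\le Ce^{-D/2}$. For $n=N$ this follows from $\varphi=\prod f_m$ and the inequality $x\le e^{-(1-x^2)/2}$.

Let $n<N$. Since $\varphi=e_n(f_1,\dots,f_N)/\binom Nn$, we have the Erdős–Rényi formula
$$\binom Nnp^nq^{N-n}\varphi=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-in\tau}\prod_m(q+pe^{i\tau}f_m)\,d\tau .$$
By Stirling's formula, the factor in front of $\varphi$ is at least $c/\sqrt B$. Also
$$1-|q+pe^{i\tau}f_m|^2=p^2(1-|f_m|^2)+2pq\bigl(1-\operatorname{Re}(e^{i\tau}f_m)\bigr).$$
Using $x\le e^{-(1-x^2)/2}$ again and shifting $\tau$, we obtain
$$|\varphi|\le C\sqrt B\,\exp\Bigl\{-\frac{p^2}2\sum_m(1-|f_m|^2)\Bigr\}\int_{-\pi}^\pi e^{-B(1-\rho\cos\tau)}d\tau. \tag{4.5}$$
Now $2(1-\rho\cos\tau)=1-\rho^2+\sin^2\tau+(\rho-\cos\tau)^2$ and $\int_{-\pi}^\pi e^{-(B/2)\sin^2\tau}d\tau\le C/\sqrt B$. So $|\varphi|\le Ce^{-D/2}$.

It remains to bound $D$ from below. Let $\theta=s-2\in(0,1]$. Apply the inequality $1-\cos x\ge\frac12x^2(1-|x/3|^\theta)$ to the difference of two independent copies of a r.v. $X$. For any constant $b$, this gives
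$$1-|Ee^{itX}|^2\ge t^2\operatorname{Var}X-2(2/3)^\theta|t|^sE|X-b|^s .$$
Use this for each $X_m$ with a constant $b_m$, and for the equal mixture of their laws with $b=0$. The mixture has mean zero, and $p^2\sum\operatorname{Var}X_m+BV_2=1$ by (2.1). Hence
$$D\ge t^2-2(2/3)^\theta|t|^s\Bigl[p^2\sum_mE|X_m-b_m|^s+BV_s\Bigr].$$
With $b_m=0$, the bracket equals $\mu_s$. With $b_m=pa_m$, it is at most $(1+2^{1+\theta})\beta_s$ by (3.1) and (4.1). The function $2(2/3)^\theta(1+2^{1+\theta})$ is convex, with values $6$ and $20/3$ at $\theta=0$ and $\theta=1$. Thus, for $1\le|t|\le T^*$,
$$D\ge t^2\bigl(1-7|t|\min(\beta_s,\mu_s)\bigr)\ge t^2/8 .$$
For $|t|<1$ the lemma is trivial. □

In the next lemma, $\mathcal O(x)$ denotes a quantity bounded in modulus by $x\,\Pi(|t|)$, where $\Pi$ is a polynomial with absolute non-negative coefficients and $\Pi(0)=0$.

**Lemma 4.3.** *There is an absolute $c_0\in(0,1]$ such that, if $\beta:=\beta_r\le1$ and $|t|\le c_0\beta^{-1/9}$, then*
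$$\varphi(t)=W_j(t)+e^{-t^2/2}\,\mathcal O(\beta).$$

**Proof.** Put $\lambda=\beta^{1/j}\le\beta^{1/3}$. Since $\beta_2=1$ and $r-2\le j$, Hölder's inequality gives
$$\beta_k\le\beta^{(k-2)/(r-2)}\le\lambda^{k-2}\quad(2\le k\le r),\qquad N^{-1}\le\beta^{2/(r-2)}\le\lambda^2. \tag{4.6}$$
We expand the two factors in (2.2).

*The factor $\psi$.* This is the classical computation. Let $x_m=|t|(E|Z_m|^r)^{1/r}$, so that $\sum x_m^r=\beta|t|^r\le1$. For $z_m=\psi_m-1$, Taylor's formula gives
$$|z_m|\le\frac{x_m^2}2\le\frac12,\qquad z_m=\sum_{k=2}^{j+1}\frac{(it)^k}{k!}EZ_m^k+O(x_m^r).$$
In particular $|\psi_m|\ge1/2$ and $\log\psi_m=z_m-z_m^2/2+O(x_m^6)$. If $j\le2$, then $z_m^2=O(x_m^4)=O(x_m^r)$. If $j=3$, then $z_m^2=t^4(EZ_m^2)^2/4+O(x_m^5)$ and $x_m^5\le x_m^r$. Summing over $m$,
$$\psi=\exp\{-t^2/2+U+O(\beta|t|^r)\},\qquad U=\sum_{k=3}^{j+1}\frac{\kappa_k}{k!}(it)^k .$$
By (4.6), $|U|\le\lambda|t|^3+\lambda^2t^4\le2$. Hence $e^U=\sum_{k<j}U^k/k!+\mathcal O(\lambda^j)$, and for $j=3$ we have $U^2=P_1^2+\mathcal O(\lambda^3)$. As $\lambda^j=\beta$,
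$$e^{t^2/2}\psi=1+\sum_{1\le k<j}P_k+\mathcal O(\beta),\qquad P_k=\mathcal O(\lambda^k)\quad(k<j). \tag{4.7}$$
If $n=N$, then $R=1$ and $Q=0$, so the proof is complete.

*The factor $R$.* Let $n<N$, so that $B\ge1/2$. By (4.1) and (4.6), $V_h\le2^h\beta_h\le32$ for $2\le h\le r$. Hölder's inequality then gives
$$BV_kV_l\le BV_h^{(k+l)/h}\le C\beta_h\qquad\text{if } 2\le k,l\le h\le\min(k+l,r). \tag{4.8}$$
In particular $BV_2^2\le C\beta_{\min(r,4)}$. Put $\ell=\max(j,2)$. Lemma 4.1, (4.1) and (4.6) now yield
$$\varepsilon\le C\beta^{1/\ell}(|t|+t^2).$$
As $\ell\le3$, we can choose $c_0$ so that $\varepsilon\le1/2$. Then
$$\sum_{k\ge\ell}|R_k|\le2e\,\varepsilon^\ell=\mathcal O(\beta).$$
For $j\le2$ this says that $R=1+\mathcal O(\beta)$, and (4.7) finishes the proof.

For $j=3$ we have $R=1+R_2+\mathcal O(\beta)$ with $R_2=\mathcal O(\lambda^2)$, and it remains to evaluate $R_2$. From (4.3) and $w_m=g_m-pg_m^2+p^2g_m^2w_m$,
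$$w_m^2=(it)^2a_m^2+O(|t|^3E|X_m|^3),\qquad w_m=ita_m+\tfrac12(it)^2d_m+O(|t|^3E|X_m|^3).$$
Thus $\sum w_m$ and $\frac12(it)^2\sum d_m$ differ by $O(|t|^3NV_3)$. Both are $O(t^2NV_2)$, by (4.4) and $|d_m|\le EX_m^2$, so their squares differ by $O(|t|^5N^2V_2V_3)$. Substituting in (2.4),
$$(1-N^{-1})R_2=Q+O\left(|t|^3BV_3/N+|t|^5BV_2V_3\right).$$
Here $BV_3/N\le4\lambda^3$ by (4.1) and (4.6), and $BV_2V_3\le C\beta$ by (4.8) with $h=r$. Also $R_2/N=\mathcal O(\lambda^4)$. Hence $R=1+Q+\mathcal O(\beta)$ with $Q=\mathcal O(\lambda^2)$. Multiply this by (4.7). The cross terms $P_1Q$ and $P_2Q$ are $\mathcal O(\lambda^3)=\mathcal O(\beta)$, which proves the lemma. □

**Proof of Theorem 3.1.** Let $\beta=\beta_r$. The coefficients of the polynomial $e^{t^2/2}W_j$ are $O(1+\beta)$. Indeed, $\beta_k\le1+\beta$ for $2\le k\le r$, and
$$|\kappa_3|\le\beta_3,\qquad \kappa_3^2\le\beta_4,\qquad|\kappa_4|\le3\beta_4 .$$
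The two coefficients of $Q$ are bounded by $BV_2\le2$ and $BV_2^2\le BV_4\le8\beta_4$. So (3.2) is trivial if $\beta>1$.

Let $\beta\le1$. Then $|\mathbb W_j'|\le C$ and $|W_j(t)|\le Ce^{-t^2/16}$. We use Esseen's smoothing inequality (Petrov 1975, Ch. V). Let $F$ be a distribution function, and let $G$ be a differentiable function of bounded variation with $G(-\infty)=0$ and $G(\infty)=1$. If $\hat F$ and $\hat G$ are their Fourier–Stieltjes transforms, then
$$\sup|F-G|\le C\int_{-T}^T\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac CT\sup|G'| .$$
Take $\hat F=\varphi$ and $G=\mathbb W_j$, and put $t_0=c_0\beta^{-1/9}$. By Lemma 4.3, the part of the integral with $|t|\le t_0$ is at most $C\beta$. By Lemma 4.2, the remaining part is at most
$$C\int_{t_0}^\infty e^{-t^2/16}\frac{dt}t+J(T^*,T)\le Ct_0^{-9}+J(T^*,T)\le C\beta+J(T^*,T).$$
This proves (3.2).

For $a\le|t|\le T$, Maclaurin's inequality gives
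$$|\varphi|\le e_n(|f_1|,\dots,|f_N|)\Big/\binom Nn\le\Bigl(\frac1N\sum_m|f_m|\Bigr)^n\le e^{-n(1-\rho_1)}.$$
Also $|\varphi|\le C(1+\sqrt B)e^{-B(1-\rho_2)}$, by (4.5) if $n<N$ and trivially if $n=N$. Integrating against $dt/|t|$ gives (3.3). □

**Proof of Corollary 3.1.** We have $T_j\le0.0126/\beta_s\le T^*$ and $\tilde T_j\le T^*$, and $J(a,T)$ is non-increasing in $a$. Since $Z_m$ is $\xi_mX_m$ minus its mean, $\beta_r\le2^r\mu_r$. Thus (a) and (b) follow from (3.2). For (c), take $j=1$ and $T=T^*$. □

**Proof of Theorem 3.2.** Fix $t$. The classical Lindeberg theorem gives $\psi(t)\to e^{-t^2/2}$. Also $\max_m EZ_m^2\to0$, so eventually $|\psi_m(t)|\ge1/2$ for all $m$. It suffices to show that $R\to1$, and for this we may assume $n<N$.

Then $p,q\ge1/N$. The r.v. $Z_m$ equals $X_m-pa_m$ when $\xi_m=1$ and $-pa_m$ when $\xi_m=0$. So the inequality $X_m^2\le2(X_m-pa_m)^2+2(pa_m)^2$ gives $V_2\le4h^2+2L(h)$ for every $h>0$. Hence $V_2\to0$. By Lemma 4.1 and (4.1), $\varepsilon^2\le CV_2(t^2+t^4)\to0$, and therefore $R\to1$. Thus $\varphi(t)\to e^{-t^2/2}$ for every $t$, which implies $\Delta_1\to0$. □

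## References

von Bahr, B. (1972). On sampling from a finite set of independent random variables. *Z. Wahrsch. Verw. Geb.* 24, 279–286.

Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. *Bernoulli* 21, 335–359.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 4, 49–61.

Gopalan, P. and Yehudayoff, A. (2014). Inequalities and tail bounds for elementary symmetric polynomial with applications. arXiv:1402.3543.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hu, Z., Robinson, J. and Wang, Q. (2007). Edgeworth expansions for a sample sum from a finite set of independent random variables. *Electron. J. Probab.* 12, 1402–1417.

McCullagh, P. (2012). An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.

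Mirakhmedov, Sh. A. (1983). An asymptotic expansion for a sample sum from a finite population. *Theory Probab. Appl.* 28, 492–502.

Mirakhmedov, S. M. (2026). Asymptotic approximation for a certain class of statistics associated with generalized urn models. arXiv:2611.30478.

Mohamed, I. B. and Mirakhmedov, S. M. (2013). Approximation by normal distribution for a sample sum in sampling without replacement from a finite population. arXiv:1312.3256.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, Berlin.

Roos, B. (2000). Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory Probab. Appl.* 45, 258–272.

Roos, B. (2015). On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices. *Proc. Amer. Math. Soc.* 143; arXiv:1203.2871.

Schneller, W. (1989). Edgeworth expansions for linear rank statistics. *Ann. Statist.* 17, 1103–1123. Corrected and consolidated version: arXiv:2607.05284.

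Tao, T. (2023). A Maclaurin type inequality. arXiv:2310.05328.

Zhao, L. C., Wu, C. Q. and Wang, Q. (2004). Berry–Esseen bound for a sample sum from a finite set of independent random variables. *J. Theoret. Probab.* 17, 557–572.
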